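\documentclass[10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\calL}{\mathcal{L}}

\title{\LARGE \bf Normalized Gradient Descent Near a Saddle Point:\\ The Escape Time as a Single Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the time that continuous-time \emph{normalized gradient descent} (NGD) can spend near a non-degenerate saddle point. Murray, Swenson and Kar proved that the total time in a small ball of radius $r$ is at most $C\sqrt{\kappa}r$, where $\kappa$ is the condition number of the Hessian and $C>4$ is arbitrary. A proof consisting of a Taylor expansion and one substitution in an integral is given here. It follows \L ojasiewicz's idea of measuring a trajectory by the values of the objective. It is shown that (i) the bound holds with $C=4$, and (ii) with slightly more care, the same integral gives $(2+\ln\kappa+o(1))r$.
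\end{abstract}

\section{Introduction}
For an objective $f:\R^d\to\R$, gradient descent (GD) in continuous time is the flow $\dot\vx=-\nabla f(\vx)$. Its speed tends to zero at critical points, so there is no limit to how long it can linger by a saddle. Normalized gradient descent (NGD),
\begin{equation}\label{eq:ngd}
\dot\vx=-\frac{\nabla f(\vx)}{\|\nabla f(\vx)\|},
\end{equation}
runs along the same curves at unit speed. The main theorem of Murray, Swenson and Kar \cite[Theorem 11]{MSK} says that this removes the delay. Given $C>4$ and a non-degenerate saddle whose Hessian has condition number $\kappa$, NGD spends total time at most $C\sqrt\kappa r$ within distance $r$ of the saddle, for all small $r$.

Our purpose is to simplify the proof. There are two results.

\textbf{Main Result 1} (Theorem \ref{thm:main}): We prove the theorem of \cite{MSK} in full, including the endpoint $C=4$. The argument is as follows. Let $\mu$ and $L$ be the least and greatest moduli of the Hessian's eigenvalues, and let the critical value be $0$. Only levels $u$ of $f$ with $|u|\le Lr^2$ meet the ball. A trajectory passes each level at most once, and inside the ball it passes level $u$ at rate at least $\sqrt{\mu|u|}$. Its time in the ball is therefore at most
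\[
\int_{-Lr^2}^{Lr^2}\frac{du}{\sqrt{\mu|u|}}=4\sqrt\kappa\,r .
\]

\textbf{Main Result 2} (Theorem \ref{thm:log}): As a by-product, the same computation lowers the dependence on $\kappa$ from a square root to a logarithm. It also shows that the infimum of the constants $C$ for which the theorem of \cite{MSK} is true equals $2$.

\textbf{Literature Review}: The flow \eqref{eq:ngd} was studied by Cort\'es \cite{Cortes}. The proof in \cite[Proposition 21]{MSK} begins, as ours does, with Taylor's theorem and the identity $\frac{d}{dt}f(\vx)=-\|\nabla f(\vx)\|$. It then builds a modified distance from the matrix absolute value of the Hessian and compares its ellipsoids with balls of two radii. It integrates this distance between the first and last visits to an ellipsoid, bounds the time in an ellipsoidal shell by Markov's inequality, and sums over dyadic shells. Our proof needs none of these steps. The later work \cite{Baranwal} adapts the analysis of \cite{MSK} to a coordinate-wise normalized flow and retains the modified distance.

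The ideas we use instead are classical. Bounding the length of a gradient curve through a lower bound for $\|\nabla f\|$ in terms of $|f|$ is due to \L ojasiewicz \cite{Loj}; see \cite{Kurdyka,Josz} for definable functions and curves that cross critical values. Estimating the length level by level is the viewpoint of \cite{DK,BDLM}. The closest quantitative result is the $O(\sqrt\kappa)$ length bound for GD converging to a \emph{minimum} under the Polyak--\L ojasiewicz inequality, which is stated in \cite{GBR} and credited there to \cite{BDLM}. A gradient inequality with exponent $1/2$ is well known at non-degenerate critical points \cite[Section 4]{ABRS}, although the derivation there is too lossy for our purpose (Remark \ref{rem:technique}). A signed version with explicit constants is proved in \cite[Proposition 2.6]{SZZ} under a global non-degeneracy hypothesis.

Our contribution is to observe that a stripped-down form of \L ojasiewicz's argument gives the entire saddle-point theorem, with its constant and with repeated visits to the ball included. We know of no earlier proof of the theorem along these lines. None of the results just cited is used in our proofs.

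\textbf{Organization}: Notation is fixed in Section \ref{sec:prelim}, and the quadratic case is discussed in Section \ref{sec:example}. The theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
The following hypothesis is in force throughout.
\begin{assumption}\label{a:main}
The function $f:\R^d\to\R$ is $C^2$, and $x^*$ is a non-degenerate critical point: $\nabla f(x^*)=0$ and the Hessian $H:=D^2f(x^*)$ is invertible.
\end{assumption}
We write
\begin{itemize}
\item $\|\cdot\|$ for the Euclidean norm and $B_r(x)$ for the open ball of radius $r$ centered at $x$;
\item $\calL^1$ for Lebesgue measure on $\R$;
\item $\mu$ and $L$ for the smallest and largest absolute values of the eigenvalues of $H$, and $\kappa:=L/\mu$.
\end{itemize}
Since $H$ is symmetric,
\begin{equation}\label{eq:H}
\mu\|x\|\le\|Hx\|\le L\|x\|\qquad(x\in\R^d).
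\end{equation}

As in \cite{MSK}, a \emph{solution} is a $C^1$ curve $\vx:[0,T)\to\R^d$, $0<T\le\infty$, satisfying \eqref{eq:ngd} at every time. In particular, $\nabla f(\vx(t))\neq0$ on $[0,T)$. Its set of times in the ball is denoted by
\[
E_r:=\{t\in[0,T):\vx(t)\in B_r(x^*)\}.
\]
This set is relatively open, and is not assumed to be an interval.

\section{Quadratic Saddles: Example and Intuition}\label{sec:example}
If $f(x)=\frac12x^THx$, then $|f(x)|\le\frac12\|x\|\|Hx\|$ and $\nabla f(x)=Hx$. Using \eqref{eq:H} to eliminate one or the other factor of the product gives
\[
|f(x)|\le\tfrac12L\|x\|^2,\qquad \mu|f(x)|\le\tfrac12\|\nabla f(x)\|^2 .
\]
The first inequality limits the levels that meet a ball. The second says how fast NGD passes them. For general $f$ we will simply give up the factors $\frac12$ to absorb the Taylor remainders.

The planar example from \cite[Section III]{MSK} shows how small a bound can be.

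\begin{example}\label{ex:plane}
Let $f(x)=\frac12(x_1^2-x_2^2)$, so that $\kappa=1$, and let $0<\delta<r/2$. From $(r,\delta)$, NGD traces the curve $s\mapsto(re^{-s},\delta e^{s})$ at unit speed. It starts outside $B_r(0)$, reaches distance $\sqrt{2r\delta}$ from the origin, and then goes to infinity. Hence $\calL^1(E_r)\ge2(r-\sqrt{2r\delta})$, and this lower bound tends to $2r$ as $\delta\to0$.
\end{example}

\section{Escape-Time Bounds}\label{sec:results}
Our first theorem contains Theorem 11 and Proposition 21 of \cite{MSK}. It applies to every solution, whether or not it tends to $x^*$.

\begin{theorem}[Escape Time]\label{thm:main}
There is an $r_0>0$ such that, for every $r\in(0,r_0]$ and every solution of \eqref{eq:ngd},
\[
\calL^1(E_r)\le4\sqrt\kappa\,r .
\]
\end{theorem}

Keeping the factors $\frac12$ leads to the following refinement, which is not needed for Theorem \ref{thm:main}.

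\begin{theorem}[Logarithmic Escape Time]\label{thm:log}
For each $\theta>1$ there is an $r_\theta>0$ such that, for every $r\in(0,r_\theta]$ and every solution of \eqref{eq:ngd},
\[
\calL^1(E_r)\le\theta\,(2+\ln\kappa)\,r .
\]
\end{theorem}

\begin{remark}[The Best Constant]
Since $\ln\sqrt\kappa\le\sqrt\kappa-1$, we have $2+\ln\kappa\le2\sqrt\kappa$. Thus the bound $C\sqrt\kappa r$ holds for every $C>2$ and all small $r$. By Example \ref{ex:plane}, it fails for every $C<2$. We do not claim that the order $\ln\kappa$ is optimal; for convex quadratics the worst-case path length has order $\sqrt{\ln\kappa}$ \cite{GBR}.
\end{remark}

\begin{remark}[An Explicit Radius]
Take $x^*=0$ and $f(0)=0$, and suppose that $\|D^2f(x)-H\|\le M\|x\|$ in operator norm, with $M>0$. Then $r_0=2\mu/(5M)$ is admissible. Indeed, the Taylor remainders of $\nabla f$ and $f$ are at most $M\|x\|^2/2$ and $M\|x\|^3/6$. On $B_{r_0}(0)$ this gives $\|\nabla f(x)\|\ge\frac45\|Hx\|$ and $|f(x)|\le\frac{17}{30}\|x\|\|Hx\|$. As $\frac{17}{30}<(\frac45)^2$, the estimates \eqref{eq:two} below follow, and nothing else is required of $r_0$.
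\end{remark}

\begin{remark}[Proof Technique]\label{rem:technique}
We depart from the usual \L ojasiewicz argument in two ways. First, comparing $|f|$ and $\|\nabla f\|$ separately with $\|x\|$, as in \cite{ABRS}, gives a gradient inequality with constant of order $\mu^2/L$, and so an escape time of order $\kappa r$. Comparing them with $\|Hx\|$ is no longer and gives $\sqrt\kappa r$. Second, one usually differentiates $\sqrt{|f|}$ along an arc that stays in the neighborhood and on one side of the critical level. Here that would mean cutting the trajectory at each entry, each exit and the critical level, and then summing. A substitution over the whole of $E_r$ makes the cutting unnecessary.
\end{remark}

\section{Proofs of the Theorems}\label{sec:proofs}
Translate so that $x^*=0$ and $f(0)=0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
As $x\to0$, we have $\nabla f(x)=Hx+o(\|x\|)$ and $f(x)=\frac12x^THx+o(\|x\|^2)$. Because $\|Hx\|\ge\mu\|x\|$, it follows that
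\begin{equation}\label{eq:taylor}
\begin{aligned}
\|\nabla f(x)\|&=(1+o(1))\|Hx\|,\\
|f(x)|&\le(\tfrac12+o(1))\|x\|\|Hx\|.
\end{aligned}
\end{equation}
By \eqref{eq:H} and \eqref{eq:taylor}, there is a ball $B_{r_0}(0)$ on which
\begin{equation}\label{eq:two}
|f(x)|\le L\|x\|^2,\qquad \mu|f(x)|\le\|\nabla f(x)\|^2 .
\end{equation}

Let $r\le r_0$, let $\vx$ be a solution, and put $u(t):=f(\vx(t))$. Then $u$ is $C^1$ and $\dot u=-\|\nabla f(\vx)\|<0$ on all of $[0,T)$, so $u$ may replace $t$ as the variable of integration. On $E_r$, \eqref{eq:two} gives $|u|\le Lr^2$ and $|\dot u|\ge\sqrt{\mu|u|}$. Ignoring the one time, if any, at which $u=0$, we obtain
\[
\calL^1(E_r)\le\int_{E_r}\frac{|\dot u|\,dt}{\sqrt{\mu|u|}}
\le\int_{-Lr^2}^{Lr^2}\frac{du}{\sqrt{\mu|u|}}=4\sqrt\kappa\,r.\qedhere
\]
\end{proof}

The refinement uses one more consequence of \eqref{eq:taylor}: a bound on $|f(x)|$ by $\|x\|\|\nabla f(x)\|$, of the type introduced by Bochnak and \L ojasiewicz \cite{BL}.

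\begin{proof}[Proof of Theorem \ref{thm:log}]
By \eqref{eq:H} and \eqref{eq:taylor}, there is a ball $B_{r_\theta}(0)$ on which
\[
\frac{2|f(x)|}{\theta}\le\min\Big\{L\|x\|^2,\ \frac{\|\nabla f(x)\|^2}{\mu},\ \|x\|\|\nabla f(x)\|\Big\}.
\]
Let $r\le r_\theta$ and put $v(t):=2f(\vx(t))/(\theta\mu r^2)$, so that $\dot v=-2\|\nabla f(\vx)\|/(\theta\mu r^2)<0$. On $E_r$ the three bounds give, in order,
\[
|v|\le\kappa,\qquad |\dot v|\ge\frac{2\sqrt{|v|}}{\theta r},\qquad |\dot v|\ge\frac{2|v|}{\theta r}.
\]
Substituting $v$ for $t$ as before,
\[
\calL^1(E_r)\le\frac{\theta r}{2}\int_{-\kappa}^{\kappa}\frac{dv}{\max\{\sqrt{|v|},|v|\}}=\theta(2+\ln\kappa)\,r.\qedhere
\]
\end{proof}

\end{document}
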